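\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\cS{\mathcal{S}}
\def\cK{\mathcal{K}}
\def\Tr{\operatorname{Tr}}
\def\agm{\operatorname{agm}}
\def\Im{\operatorname{Im}}
\def\Re{\operatorname{Re}}

\begin{document}
\title{An Exact Mobility Edge between Poisson and GOE Statistics\\ in Random Graphs of Large Gaussian Modules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the level statistics of a modular random graph consisting of $M$ fully connected Gaussian (GOE) modules of size $N$, in the limit $M\to\infty$ with $N\ge\log M$. The modules are joined at random by links with independent, identically distributed non-zero weights, with a fixed mean number $\kappa>1$ of links per module. At a fixed energy $E$ inside the semicircle, the giant component is governed by a function $\Lambda(E)$ which is given in closed form by an arithmetic-geometric mean. Where $\Lambda(E)<1$ we prove that the levels form a Poisson process and that eigenvectors are concentrated on a bounded number of modules. Where $\Lambda(E)>1$ we prove that the levels have GOE statistics and that eigenvectors occupy a positive fraction of all modules. For unit weights the transition occurs at exactly $\kappa=\pi/2$. For Gaussian weights and $\kappa$ above an explicit value there is a single pair of mobility edges inside the band. The critical case $\Lambda(E)=1$ is not treated.
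\end{abstract}

\section{Introduction}

Many large networks are assembled from tightly knit units with comparatively few connections between them. A basic question about such a network is how many connections it takes before the units act as one system. In spectral terms, one asks when eigenvectors cease to belong to individual modules, and when the levels of different modules begin to repel each other.

Erg\"un and K\"uhn \cite{EK} introduced a random matrix model for this situation, in which fully connected Gaussian modules are joined by sparse random links of finite strength, and they computed its spectral density. The spectral density cannot answer the question, however. It responds only when there is a finite number of links per \emph{node}, whereas we shall see that the modules merge at a finite number of links per \emph{module}.

This merging is an Anderson transition. On locally tree-like graphs, a sharp mobility edge is expected to separate Poisson statistics from those of the Gaussian orthogonal ensemble (GOE) \cite{AAT,MF}. On Cayley trees, physicists have located the transition for networks of random scatterers \cite{Shapiro,CS} and for the sigma model of granular metals \cite{Efetov,Zirn}. Rigorous results on mobility edges concern the spectral type on infinite trees \cite{AW13,AL}, or eigenvectors averaged over energy intervals, for L\'evy matrices \cite{ABL} and for random regular graphs of large degree \cite{LL}. GOE statistics at bounded degree were obtained recently for random regular graphs, without disorder or at sufficiently weak disorder \cite{OAI1,OAI2}; see also \cite{HHW}. For coupled random blocks, localized and delocalized regimes are known when the coupling is well below or well above its critical scale \cite{PSSS,SYY,YY}. None of these works determines the level statistics up to the threshold from both sides.

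In the present paper we do this for the model of \cite{EK} with many identical modules and finitely many links per module. We shall find that the statistics at energy $|E|<2$ are Poissonian or GOE according to whether
\begin{equation}\label{Lambda}
\Lambda(E)=\frac{2\kappa}{\pi}\;\EE\left[\agm\Big(1,\sqrt{1+\tfrac{(K-1/K)^2}{4-E^2}}\,\Big)^{-1}\right]
\end{equation}
is smaller or larger than one. Here $\kappa>1$ is the mean number of links per module, $K\neq0$ is the weight of a link, and $\agm$ is the arithmetic-geometric mean.

A large module scatters waves like a matrix from the circular orthogonal ensemble (COE). On a tree this leads to (\ref{Lambda}) by a calculation of the kind found in \cite{Shapiro,CS,Efetov,Zirn}. The main task is to reach the scale of the level spacing on a finite graph with loops. For this we attach a slowly growing number of leads to the graph and use the fact that they are exchangeable. Below the threshold, this makes the fractional moment method \cite{AM} sharp. Above it, a comparison of one lead with all the others shows that there are no narrow resonances. The graph itself supplies such leads, in the form of the links of a module of high degree, and the COE statistics of that one module are then passed on to the whole spectrum. The idea of reading off level statistics from scattering phases goes back to \cite{DS}; see also \cite{BW}.

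The paper is arranged as follows. Sec.~2 defines the model, states the theorem and develops the scattering description. The localized phase is treated in Sec.~3 and the extended phase in Sec.~4. Explicit phase diagrams are discussed in Sec.~5, and Sec.~6 contains a summary and open questions.

\section{A Modular System with Few Links}

We take $M$ modules of $N$ nodes each. Module $\mu$ carries an independent GOE matrix $W^{(\mu)}$, whose entries have variance $1/N$ off the diagonal and $2/N$ on it. Each pair of modules is joined by an independent Poisson number of links with mean $\kappa/M$. A link connects one node of each module and places a weight $K$ in the two corresponding matrix entries. The weights are independent copies of a fixed real random variable with $\PP(K=0)=0$. The links of a module end at distinct nodes, its \emph{ports}; their positions do not matter, by permutation invariance. The resulting symmetric matrix is $H$.

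All limits are taken as $M\to\infty$ with $N=N(M)\ge\log M$. The probability that some module needs more than $N$ ports decays faster than any power of $M$, and this event is discarded throughout. If $M=o(N)$, the model agrees, up to a vanishing error in total variation, with the multi-modular model of \cite{EK} with $J_\mu=1$ and $c^{\mu\nu}=\kappa/(NM)$ for $\mu\ne\nu$. Indeed, the expected number of nodes with two links in that model is $O(M/N)$.

Let $\kappa>1$. The graph of modules then has a giant component, containing a fraction $\theta+o(1)$ of the modules, where $\theta=1-e^{-\kappa\theta}>0$. Distances always refer to this graph. Fix $E\in(-2,2)$ and put
\[
\rho=\frac{\sqrt{4-E^2}}{2\pi},\qquad m=-\frac E2+i\pi\rho,\qquad \eta=\frac1{NM}.
\]
Note that $|m|=1$. We write the eigenvalues of $H$ on the giant component as $E+\eta\zeta_j$, and set $\Xi=\sum_j\delta_{\zeta_j}$. The weight of a normalized eigenvector $\psi_j$ on module $\mu$ is $w_j(\mu)=\|\Pi_\mu\psi_j\|^2$, where $\Pi_\mu$ projects onto that module.

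\begin{theorem}\label{main}
Let $\kappa>1$, $|E|<2$, and $M\to\infty$ with $N\ge\log M$. Let $L,\varepsilon>0$.
\begin{itemize}
\item[(i)] If $\Lambda(E)<1$, then $\Xi$ converges in law to the Poisson process of density $\theta\rho$. There is an $R$ such that, for large $M$ and with probability at least $1-\varepsilon$, every eigenvector with $|\zeta_j|\le L$ has weight at least $1-\varepsilon$ within distance $R$ of a single module.
\item[(ii)] If $\Lambda(E)>1$, then $\Xi$ converges in law to the GOE bulk process $\mathrm{Sine}_1$ of density $\theta\rho$. There is a $\delta>0$ such that, for large $M$ and with probability at least $1-\varepsilon$, every eigenvector with $|\zeta_j|\le L$ has weight at most $\varepsilon$ on every set of at most $\delta M$ modules.
\end{itemize}
\end{theorem}

Below, $O_P(1)$ means tight and $o_P(1)$ means convergence to zero in probability. Constants $c,C$ do not depend on $N$ or $M$.

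\subsection{Scattering Description}

Consider a module $W$ with $d$ ports, and let $P$ be the $N\times d$ matrix of their coordinate vectors. A wave in the module satisfies $(W-z)\psi=P\varphi$, where $\varphi_e$ is $-K_e$ times the value of the wave at the far end of link $e$. We define outgoing and incoming amplitudes by $a=P^t\psi-m\varphi$ and $b=P^t\psi-\bar m\varphi$. Then
\begin{equation}\label{U}
a=U(z)b,\qquad U=(X-m)(X-\bar m)^{-1},\qquad X(z)=P^t(W-z)^{-1}P .
\end{equation}
The matrix $U$ is symmetric. It is unitary for real $z$ and a strict contraction for $\Im z>0$.

A link maps the two amplitudes $a$ at its ends to the two amplitudes $b$ by the unitary matrix $(1+\bar mKs_x)(1+mKs_x)^{-1}$, where $s_x$ swaps the ends. Its transmission probability is
\begin{equation}\label{TK}
T_K=\frac{K^2(4-E^2)}{|1-m^2K^2|^2}=\Big(1+\frac{(K-1/K)^2}{4-E^2}\Big)^{-1}.
\end{equation}
Surroundings which impose $\varphi=\Sigma P^t\psi$, with $\Sigma$ symmetric and $\Im\Sigma\ge0$, act as $b=ra$ with the contraction $r=(1-\bar m\Sigma)(1-m\Sigma)^{-1}$. One checks that $1-Ur=(m-\bar m)(X-\bar m)^{-1}(1-X\Sigma)(1-m\Sigma)^{-1}$, which gives
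\begin{equation}\label{det}
(1-m^2)^d\det(W-z-P\Sigma P^t)=\det(W-z-mPP^t)\,\det(1-m\Sigma)\,\det(1-Ur).
\end{equation}

A \emph{lead} is a link with one free end. The \emph{open system} $\cS(n,\ell)$ consists of $n$ modules, linked as before with mean $\kappa/M$ per pair, together with $\ell$ leads. The leads have independent weights and are attached to new ports of independently and uniformly chosen modules. Let $H_n$ be the matrix of the $n$ modules. Let $V$ be the matrix whose column $V_e$ is $K_e$ times the coordinate vector of the port of lead $e$, and put
\[
G(z)=(H_n-mVV^t-z)^{-1}.
\]
For fixed real $z$ this inverse exists almost surely. Injecting unit amplitude at lead $e$ creates the wave $u_e=-GV_e$. The matrix of returned amplitudes is $r=1+2\pi i\rho\,V^tGV$, which is the $r$ belonging to $\Sigma=V^t(H_n-z)^{-1}V$. We have
\begin{equation}\label{ward}
\Im G=G^*(\Im z+\pi\rho VV^t)G=G(\Im z+\pi\rho VV^t)G^*,\qquad 1-r^*r=4\pi\rho\,\Im z\;V^tG^*GV .
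\end{equation}

Two properties will be used repeatedly. First, if we remove a module and regard its links as leads, we obtain an open system of the same kind, given the new number of leads. We mark its quantities by a prime. Second, the leads are exchangeable. Call $A_e=1-|r_{ee}|^2$ the \emph{absorption} of lead $e$, so that $\sum_{e'\ne e}|r_{e'e}|^2\le A_e$. For a fixed set $\partial$ of leads containing $e$ it follows that
\begin{equation}\label{exch}
\EE\Big[\sum_{e'\in\partial\setminus e}|r_{e'e}|^2\;\Big|\;\text{the system, up to relabelling the leads other than }e\Big]\le\frac{|\partial|-1}{\ell-1}\,A_e .
\end{equation}

\subsection{A Single Module}

Recall that $\mathrm{COE}(d)$ is the unique law on symmetric unitary matrices that is invariant under $U\mapsto\Omega^tU\Omega$ for all unitary $\Omega$. Hence, if some ports of a COE scatterer are closed by fixed reflection coefficients of modulus one, the scattering matrix of the remaining ports is again COE. A COE matrix has the form $Oe^{i\beta}O^t$, with $O$ Haar orthogonal and independent of the eigenphases $\beta_j$.

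We use the following known facts.
\begin{itemize}
\item[(F1)] The normalized mean eigenvalue density of $W$ is uniformly bounded, and converges to the semicircle uniformly near $E$. If $\lambda\to E$, the eigenvalues of $N(W-\lambda)$ converge in law to $\mathrm{Sine}_1$ of density $\rho$. For $\mathrm{COE}(N)$ the points $N\beta_j/2\pi$ converge to $\mathrm{Sine}_1$ of density one, and $\EE|\Tr U^k|^2\le2k$ for $k\ge1$ \cite{Mehta,Forr}.
\item[(F2)] For $\lambda$ near $E$, $1\le t\le cN$ and $z=\lambda+it/N$, one has $\EE|N^{-1}\Tr(W-z)^{-1}-m_{\rm sc}(z)|^2\le Ct^{-2}$, where $m_{\rm sc}$ is the Stieltjes transform of the semicircle \cite{BMP}.
\item[(F3)] For any fixed real symmetric $B$ and any interval $I$, the probability that $W+B$ has at least $k$ eigenvalues in $I$ is at most $(CN|I|)^k$ \cite[Theorem 2]{APSSS}.
\end{itemize}
The eigenvectors of $W$ are Haar distributed. Given the eigenvalues, each entry of $X(z)$ therefore has variance at most $CN^{-2}\Tr|W-z|^{-2}$. Together with (F2) this gives
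\begin{equation}\label{iso}
\EE\|X(z)-m_{\rm sc}(z)\|^2\le Cd^2/t .
\end{equation}
We shall also write $W=W^\circ+\gamma/N$, where $\gamma=\Tr W$ is independent of the traceless part $W^\circ$. The density of $\gamma\sim\mathcal N(0,2)$ is denoted by $p$.

Part (a) of the first lemma was conjectured by Brouwer \cite{Brouwer}, whose comparison with the circular ensemble we follow. The unitary case is in \cite{FKN} and the scalar case in \cite{AW15}.

\begin{lemma}\label{coe}
Fix $d$ and let $\lambda\to E$ be real.
\begin{itemize}
\item[(a)] $U(\lambda)$ converges in law to $\mathrm{COE}(d)$.
\item[(b)] For all $L,\varepsilon>0$ there is a $\delta>0$ such that the following holds for large $N$ with probability at least $1-\varepsilon$. For every complex $\omega$ within $\delta$ of $[-L,L]$, the matrix $W-\lambda-\omega/N-mPP^t$ is invertible and $\|U(\lambda+\omega/N)\|\le1/\delta$.
\end{itemize}
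\end{lemma}

\begin{proof}
We have $X(\lambda+\omega/N)=\sum_jy_jy_j^t/(x_j-\omega)$, where the $x_j$ are the eigenvalues of $N(W-\lambda)$. The vectors $y_j$ are independent of the $x_j$, and any fixed number of them converge to independent standard Gaussian vectors. For $\omega=0$ we split
\[
\frac1x=\frac{x}{x^2+t^2}+\frac{t^2}{x(x^2+t^2)} .
\]
By (\ref{iso}), the first part contributes $\Re m$ in the limit $N\to\infty$ followed by $t\to\infty$. The second part decays like $|x|^{-3}$. By (F1), its contribution converges in law, for fixed $t$, to the corresponding sum over $\mathrm{Sine}_1$ with Gaussian vectors.

Now take $\mathrm{COE}(N)$ and $\tilde X=\pi\rho\,P^tO\cot(\beta/2)O^tP$. This has the same form, with $\tilde x_j=N\tan(\beta_j/2)/(\pi\rho)$. These points have density at most $\rho$ and the same limit as the $x_j$. The function $\beta_j\mapsto\Re(\tilde x_j-it)^{-1}$ has mean zero and Fourier coefficients $O(N^{-1}e^{-c|k|t/N})$. By (F1) its sum over $j$ has variance $O(t^{-2})$. The eigenvectors add a variance $O(1/t)$ to each entry, so the first part now tends to zero.

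Thus the laws of $X(\lambda)$ and $\Re m+\tilde X$ have the same limit. Inserting the latter in (\ref{U}) gives the scattering matrix obtained from $Oe^{-i\beta}O^t$ by closing $N-d$ ports. It is exactly $\mathrm{COE}(d)$, which proves (a).

For (b), let $X_0$ be the part of the sum with $|x_j|>3L$. By (\ref{iso}) with $t=1$, it is a tight family of analytic functions on $|\omega|<2L$. Let $y$ and $x$ collect the remaining vectors and points, the latter as a diagonal matrix. Then $(X-\bar m)^{-1}$ is a block of the inverse of
\[
\begin{pmatrix}X_0-\bar m&y\\y^t&\omega-x\end{pmatrix},
\]
and in $|\omega|<2L$ this matrix is singular exactly when $W-\lambda-\omega/N-mPP^t$ is. In any subsequential limit the $x_j$ are distinct and the $y_j$ are non-zero. The matrix is then invertible for real $\omega$: taking imaginary parts shows that the first component of a null vector vanishes, and then so does the second. Compactness gives (b).
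\end{proof}

Suppose that a bounded number of modules, with joint scattering matrix $\mathcal U=\bigoplus U^{(\mu)}$, is wired up by an arbitrary independent contraction $\mathcal R$. For COE modules, $\det(1-\mathcal{RU})\ne0$ almost surely. Indeed, $e^{i\beta}\mathcal U$ has the same law as $\mathcal U$, and the determinant is a non-zero polynomial in $e^{i\beta}$. Contractions form a compact set, so Lemma \ref{coe} yields a \emph{continuity principle}: if $\Re z\to E$ and $N\Im z\to0$, then $(1-\mathcal{RU})^{-1}=O_P(1)$, and along subsequences all amplitudes converge in law to those of a network of COE modules.

\begin{lemma}\label{dos}
Let $\Re z$ be near $E$, $0<N\Im z\le1$, and let $\Sigma$ be fixed with $\Im\Sigma\ge0$. Put
\[
D=N^{-1}\Im\Tr(W-z-P\Sigma P^t)^{-1},\qquad D^\circ=\Im\Tr\big(N(W^\circ-z-P\Sigma P^t)-i\big)^{-1}.
\]
Then $\EE D\le C(1+d)$ and $\EE(D^\circ)^2\le C(1+d)^2$. If $d$ is fixed, $\Re z\to E$ and $N\Im z\to0$, then $\EE D\to\pi\rho$ uniformly in $\Sigma$.
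\end{lemma}

\begin{proof}
For $\Sigma=0$ the claims on $D$ follow from (F1). The claim on $D^\circ$ follows from (F2) by restricting to $|\gamma|\le1$. Introducing $\Sigma$ changes $D^\circ$ by at most $2d$, since the two resolvents have norm at most one and differ in rank at most $d$.

By (\ref{det}), introducing $\Sigma$ changes $D$ by $-\xi'(0)$, where
\[
\xi(\omega)=\arg\det(1-Ur)-\arg\det(1-U),\qquad U=U(z+\omega/N).
\]
Each argument is a sum of principal values over eigenvalues, so $|\xi|\le\pi d$. Averaging over $\gamma$ convolves $\xi$ with $p$. Hence the first two derivatives of $\EE\xi$ are bounded by $Cd$.

For COE both arguments have mean zero, by averaging over a global phase. By the continuity principle, $\EE\xi(\omega)\to0$ for every real $\omega$ and every sequence of $\Sigma$. With the bound on the second derivative, this gives $\EE\xi'(0)\to0$.
\end{proof}

\begin{lemma}\label{apriori}
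Let $\lambda$ be real and near $E$, and let $1\le d\le N$. Let the module be driven according to $b=ra+f$, where $r,f$ are fixed and $rr^*+ff^*\le1$. Then, for $0<s<1$ and $0<\sigma<1/2$,
\[
\EE|b|^{2s}\le C_s\,d^3,\qquad \EE(\|\psi\|^2/N)^\sigma\le C_\sigma\, d^3 .
\]
\end{lemma}

\begin{proof}
Let $h(\omega)=\Re\Tr(1+rU)(1-rU)^{-1}$, where $U$ is the scattering matrix of $W^\circ$ at $\lambda+\omega/N$. This is a positive harmonic function in the upper half plane, and $h\le2d/(1-\|U\|)$. On the real axis $h=\Tr(1-rU)^{-1}(1-rr^*)(1-rU)^{-1*}$. Since $b=(1-rU)^{-1}f$ with $U$ taken at $\omega=-\gamma$, we have $|b|^2\le h(-\gamma)$. As $p$ is bounded by a multiple of the Cauchy density, the average of $|b|^2$ over $\gamma$ is at most $Ch(i)$.

Let $1\le t\le cN$. If $|\gamma|\le t$ and $\|X(\lambda+it/N)-m\|\le\pi\rho/2$, then $h(it-\gamma)\le4d$, and Harnack's inequality gives $h(i)\le Cdt$. By (\ref{iso}),
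\[
\PP\big(h(i)>Cdt\big)\le Cd^2/t .
\]
This bound extends to $t>cN$, because $h(i)\le Nh(iN)\le CdN(1+\|W^\circ\|^2)$ and $\PP(\|W^\circ\|^2>x)\le e^{-cNx}$ for large $x$. The first claim now follows from Jensen's inequality.

Next, $\psi=-mG_mPb$ with $G_m=(W-\lambda-mPP^t)^{-1}$. We have $\pi\rho\|G_mP\|_{\rm HS}^2=\Im\Tr G_m$, and this has mean at most $CNd$ by Lemma \ref{dos} and Fatou's lemma. The second claim follows from H\"older's inequality and the first claim with $s=\sigma/(1-\sigma)$.
\end{proof}

\subsection{Amplitudes on a Tree}

Take the first $t$ generations of a Poisson$(\kappa)$ Galton--Watson tree of independent COE modules. Inject unit amplitude through a lead at the root. Replace each link $e$ that leaves the last generation by a fixed reflection coefficient of modulus one, and let $a_e$ be the amplitude sent into it. We call this the \emph{closed tree}. Define
\[
\Phi_\sigma(T)=\int_0^{2\pi}\Big(\frac{T}{|1-\sqrt{1-T}e^{i\beta}|^2}\Big)^\sigma\frac{d\beta}{2\pi},\qquad
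\Lambda_\sigma=\kappa\;\EE\Phi_\sigma(T_K)\int_0^1\Phi_\sigma(x^2)\,dx .
\]

\begin{lemma}\label{tree}
The numbers $\log|a_e|^2$ have the law of generation $t$ of a branching random walk which does not depend on the reflection coefficients. For $t=1$ and any given number of outgoing links, $\EE|a_e|^{2\sigma}=\Lambda_\sigma/\kappa$. Moreover $\min_\sigma\Lambda_\sigma=\Lambda_{1/2}=\Lambda(E)$. If $\Lambda(E)>1$, the number of particles with $|a_e|^2\ge5$ tends to infinity almost surely on survival.
\end{lemma}

\begin{proof}
Condition on the descendants of a module. They reflect with coefficients of modulus one. Let $b_0$ be the amplitude entering the module from its parent link, and $s$ the reflection coefficient at that port. COE is invariant under diagonal $\Omega$. Hence the joint law of $s$ and the ratios $|a_e/b_0|$ does not depend on the descendants, and $s$ is uniform on the circle and independent of the ratios. The parent link multiplies the intensity by $T_K/|1-s_Ks|^2$, where its reflection coefficient $s_K$ satisfies $|s_K|^2=1-T_K$. This proves the branching structure and accounts for the factor $\EE\Phi_\sigma(T_K)$.

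To find the law of one ratio, close all other ports. This leaves a $\mathrm{COE}(2)$ matrix. Up to a phase, such a matrix is parametrized by a uniform point of the two-sphere, one coordinate of which is its off-diagonal entry. The modulus $x$ of that entry is therefore uniform on $[0,1]$, and $\EE|a_e/b_0|^{2\sigma}=\int_0^1\Phi_\sigma(x^2)dx$.

The Poisson kernel is the Jacobian of a M\"obius involution of the circle, so $\Phi_\sigma=\Phi_{1-\sigma}$. Since $\log\Lambda_\sigma$ is convex, its minimum is at $\sigma=1/2$. With $\mathsf K$ the complete elliptic integral as a function of the modulus, Gauss's formula gives
\[
\Phi_{1/2}(T)=\frac2\pi\sqrt T\,\mathsf K(\sqrt{1-T})=\frac1{\agm(1,T^{-1/2})},\qquad
\int_0^1\Phi_{1/2}(x^2)\,dx=\frac2\pi\int_0^1k\,\mathsf K(k)\,dk=\frac2\pi .
\]
By (\ref{TK}), $\Lambda_{1/2}=\Lambda(E)$.

Finally let $\Lambda_{1/2}>1$. Convexity and $\Lambda_1=\kappa>\Lambda_{1/2}$ give $\inf_{\sigma\ge0}e^{-c\sigma}\Lambda_\sigma>1$ for some $c>0$. By Biggins' theorem \cite{Biggins}, the $t$-th root of the number of particles above $ct$ converges to this infimum, almost surely on survival.
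\end{proof}

\section{The Localized Phase}

In this section $\Lambda(E)<1$. By continuity we can fix $\sigma<1/2$ with $\Lambda_\sigma<1$.

\subsection{Decay of Waves}

Consider $\cS(n,\ell)$ at a real energy $\lambda\to E$. Let $Z_R=N^{-1}\sum_\mu\|\Pi_\mu u_1\|^2$, summed over the modules at distance at least $R$ from the module of lead 1. Put $F_R(n,\ell)=\EE Z_R^\sigma$.

\begin{proposition}\label{decay}
There is a $q<1$ such that $\limsup F_R(M-1,1)\le Cq^R$ for all $R\ge0$.
\end{proposition}

\begin{proof}
Lemma \ref{apriori} applies to every module, since the rest of the network acts as a contraction. Summing over modules gives the crude bound
\begin{equation}\label{crude}
F_R(n,\ell)\le CM(1+\ell)^3 .
\end{equation}

Suppose the module of lead 1 carries $k$ other leads and a set $\partial$ of $d$ links. Here $k$ is binomial with mean below $\ell/n$, and $d$ is Poisson with mean at most $\kappa$. Removing the module leaves $\cS(n-1,\ell')$ with $\ell'=\ell-1-k+d$. On the remaining modules $u_1=\sum_{e\in\partial}a_eu_e'$. The amplitudes $a_e$ depend on the remaining system only through the block $r'_{\partial\partial}$. Let $g_N(r'_{\partial\partial})$ be the conditional mean of $|a_e|^{2\sigma}$. By Lemma \ref{apriori}, $g_N\le C(1+k+d)^3$.

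We can do better when $k=0$ and $d$ is fixed. The continuity principle and the uniform integrability from Lemma \ref{apriori} show that $g_N$ converges, uniformly on symmetric contractions, to the continuous function $g$ computed with a COE module. Suppose that row $e$ of its argument vanishes off the diagonal. By Takagi's factorization and COE invariance, we may then take the whole argument to be diagonal. The function $g$ is subharmonic in each diagonal entry. It is thus bounded by its value at entries of modulus one, which is $\Lambda_\sigma/\kappa$ by Lemma \ref{tree}.

The wave $u'_e$ is unchanged by relabelling the other leads, so we may average $g_N$ over such relabellings. By (\ref{exch}), this average is at most $\Lambda_\sigma/\kappa+\varepsilon$ for large $M$, provided that $k=0$ and either $d=1$, or $d\le d_0$ and $\ell\ge\ell_0(d_0,\varepsilon)$. Let $\alpha$ denote this bound where it applies, and $C(1+k+d)^3$ otherwise. Since $2\sigma<1$, the triangle inequality and Lemma \ref{apriori} give, for $\ell\le n$,
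\begin{equation}\label{rec}
F_R(n,\ell)\le C\,\mathbf 1_{R=0}+\EE\big[d\,\alpha\,F_{(R-1)_+}(n-1,\ell')\big].
\end{equation}

Choose $\varepsilon$ so that $q=\Lambda_\sigma+(\kappa+3)\varepsilon<1$, and $d_0$ so that $\EE[Cd(1+d)^3;d>d_0]\le\varepsilon$. Put $v(\ell)=Q^{(\ell_0-\ell)_+}$, where $Q\ge1$ satisfies $\EE[Cd(1+d)^3]\le\varepsilon Q$. If $k=0$ and $d\ge1$, then $v(\ell')\le v(\ell)$. If in addition $\ell<\ell_0$ and $d\ge2$, then $v(\ell')\le v(\ell)/Q$. The terms with $k\ge1$ contribute $O(\ell/n)$. Hence
\[
\EE[d\,\alpha\,v(\ell')]\le q\,v(\ell)\qquad\text{for } n\ge M/2,\ \ \ell\le\log^3M .
\]

Let $\hat F_R(j)$ be the maximum of $F_R(M-j,\ell)/v(\ell)$ over $1\le\ell\le j\log M$. By (\ref{crude}), the terms with $d>\log M$ contribute $o(1)$ to (\ref{rec}). So, uniformly in $j\le\log^2M$,
\[
\hat F_R(j)\le C\,\mathbf 1_{R=0}+q\,\hat F_{(R-1)_+}(j+1)+o(1).
\]
We iterate this $\lfloor\log^2M\rfloor$ times and use (\ref{crude}) for the last term.
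\end{proof}

\subsection{Poisson Statistics}

We now prove Theorem \ref{main}(i). The plan is to show that tuning one module into resonance adds one level and leaves the others in place.

Single out a module, labelled $0$, with matrix $W=W^\circ+\gamma/N$. Let $H'$ be the matrix of the other modules, $V$ their coupling to its links, and $\Sigma(z)=V^t(H'-z)^{-1}V$. Let $\Xi'$ be the point process of the giant component of $H'$. Fix a real $\zeta$ and put $\lambda=E+\eta\zeta$.

\emph{Step 1: the surroundings.} Let $\chi=N^{-1/2}(H'-\lambda)^{-1}V$. Its column $e$ is $-(1-m\Sigma_{ee}(\lambda))N^{-1/2}$ times the wave in a system $\cS(M-1,1)$. The entry $\Sigma_{ee}(\lambda)$ is tight. Indeed, the transform (\ref{U}) of $\Sigma_{ee}/K_e^2$ is the reflection coefficient at one port of a module, and this is asymptotically uniform on the circle by the continuity principle. By Proposition \ref{decay}, $\|\chi\|=O_P(1)$, and the part of $\chi$ beyond distance $R$ is small in probability when $R$ is large.

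Let $z=\lambda+\eta\xi$, with $\xi$ in a compact subset of the upper half plane, and put $\omega=\xi/M$. For any module $\mu$,
\[
\|\Pi_\mu(z-\lambda)(H'-z)^{-1}\|^2\le C\eta\,\Im\Tr\Pi_\mu(H'-\lambda-i\eta)^{-1}.
\]
Given the graph, the right side has mean at most $C(1+d_\mu)/M$ by Lemma \ref{dos}, where $d_\mu$ is the number of ports. We use this within distance $R$, and the bound $\|(z-\lambda)(H'-z)^{-1}\|\le C$ beyond. This gives, uniformly in $\xi$,
\begin{equation}\label{lin}
\Sigma(z)-\Sigma(\lambda)=\omega\,\chi^t\big[1+(z-\lambda)(H'-z)^{-1}\big]\chi=\omega\,\big(\chi^t\chi+o_P(1)\big).
\end{equation}

\emph{Step 2: the resonant module.} Let $x_k$ and $\phi_k$ be the eigenvalues and unit eigenvectors of $N(W^\circ-\lambda-P\Sigma(\lambda)P^t)$, and put $y_k=\sqrt NP^t\phi_k$. Then $\lambda$ is an eigenvalue of $H$ exactly when $\gamma=-x_k$ for some $k$. The eigenvector is proportional to $(\phi_k,-\chi y_k)$. By (F3), the $x_k$ in a bounded interval are separated by gaps that are bounded below in probability.

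Let $Y(\omega)=\sum_ky_ky_k^t/(x_k-\omega)$. Then $Y(it-\gamma)=(X(\lambda+it/N)^{-1}-\Sigma(\lambda))^{-1}$. As $\Sigma(\lambda)$ is real, this is bounded whenever $X$ is close to $m$. So by (\ref{iso}), both $Y(i)$ and $\sum_k|y_k|^2/(1+x_k^2)$ are tight. Taking Schur complements,
\[
\frac{\det(H-z)}{\det(H'-z)}=\prod_l\frac{x_l+\gamma-\omega}{N}\;\det\big[1-Y(\omega-\gamma)\big(\Sigma(z)-\Sigma(\lambda)\big)\big].
\]

Set $\gamma=-x_k$ with $x_k$ in a bounded interval. Then $Y(\omega-\gamma)=-y_ky_k^t/\omega+O_P(1)$. By (\ref{lin}), the last determinant equals $1+\|\chi y_k\|^2+o_P(1)$, so its logarithmic derivative in $\xi$ is $o_P(1)$. The factors with $l\ne k$ contribute $o_P(1)$ to the imaginary part of the logarithmic derivative, by the gaps and the bound on $D^\circ$.

We conclude that the Poisson integrals of the rescaled spectra of $H$ and $H'$ differ by that of a single point at $\zeta$, up to $o_P(1)$. These integrals are tight by Lemma \ref{dos}. By uniqueness of the Herglotz representation, the same relation holds for every continuous test function $f\ge0$ of compact support.

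Let $I_0$ indicate that module $0$ belongs to the giant component. The small components of $H'$ adjacent to module $0$ contain $O_P(1)$ modules. By Lemma \ref{dos} they have no level in the support of $f$, with probability tending to one. So on $I_0=1$,
\begin{equation}\label{palm}
\Xi(f)\big|_{\gamma=-x_k}=f(\zeta)+\Xi'(f)+o_P(1).
\end{equation}
If instead $\gamma$ is left random, then $\min_l|x_l+\gamma|$ is bounded below in probability by (F3). The same computation then gives $\Xi(f)=\Xi'(f)+o_P(1)$.

\emph{Step 3: averaging.} First-order perturbation theory gives $d\zeta_j/d\gamma=Mw_j(0)$. We insert $1=\sum_\mu w_j(\mu)$, use the symmetry between modules, and change variables from $\gamma$ to $\zeta_j$. For a non-negative observable $\mathcal O$ of the matrix and one of its eigenvectors, invariant under relabelling of the modules, this yields
\begin{equation}\label{coarea}
\EE\sum_jf(\zeta_j)\,\mathcal O_j=\int d\zeta\,f(\zeta)\;\EE\Big[I_0\sum_kp(x_k)\,\mathcal O\big|_{\gamma=-x_k}\Big].
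\end{equation}
The same holds if $\mathcal O_j=\sum_\mu w_j(\mu)\mathcal O_j(\mu)$ on the left and $\mathcal O(0)$ stands on the right.

We apply Lemma \ref{dos} with $\Im z\downarrow0$. The average of $\sum_kp(x_k)$ over $W^\circ$ tends to $\rho$, uniformly in $\Sigma$. The bound on $D^\circ$ shows that this sum is uniformly integrable and that large $|x_k|$ contribute little. Also $\EE[I_0\,|\,H']\to\theta$ in probability.

Let $\mathcal L(s)=\EE e^{-s\Xi(f)}$. Taking $\mathcal O=e^{-s\Xi(f)}$ in (\ref{coarea}) and using (\ref{palm}), we find
\[
-\mathcal L'(s)=\theta\rho\,\mathcal L(s)\int fe^{-sf}d\zeta+o(1),
\]
with an error that is bounded on $0\le s\le1$. Hence $\mathcal L(1)\to\exp\{-\theta\rho\int(1-e^{-f})\,d\zeta\}$, which is the Laplace functional of the Poisson process.

Finally, let $\mathcal O_j(\mu)$ be the weight of $\psi_j$ beyond distance $R$ from $\mu$. The eigenvector is proportional to $(\phi_k,-\chi y_k)$, so Step 1 shows that
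\[
\lim_{R\to\infty}\limsup_{M\to\infty}\;\EE\sum_jf(\zeta_j)\sum_\mu w_j(\mu)\,\mathcal O_j(\mu)=0 .
\]
Markov's inequality completes the proof of Theorem \ref{main}(i). \qed

\section{The Extended Phase}

In this section $\Lambda(E)>1$ and $z=E+i\eta$. We study $\cS(n,\ell)$ with $n=M-O(1)$, $\ell\to\infty$ and $\ell=O(\log M)$. By (\ref{ward}), all absorptions $A_e$ are strictly positive.

\subsection{Absorption at a Lead}

\begin{proposition}\label{absorb}
For every sequence $\delta\to0$, the probability that lead 1 is attached to the giant component and $A_1\le\delta$ tends to zero.
\end{proposition}

The idea is that a small absorption is amplified along the tree behind lead 1. This would make lead 1 absorb more than most other leads, which exchangeability forbids.

\begin{proof}
Fix a small $q>0$. In the closed tree, mark each outgoing link independently with probability $q$. By Lemma \ref{tree} we can fix $t$ such that
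\begin{equation}\label{marks}
\PP\big(\text{generation $t$ is non-empty, but no marked $e$ has }|a_e|^2\ge5\big)\le q .
\end{equation}

Remove the modules at distance less than $t$ from the module of lead 1. With probability tending to one they form a tree and carry no other lead, and this tree converges in law to the Galton--Watson tree. Let $\partial$ be the set of links leaving it. If lead 1 is attached to the giant component, then $\partial\ne\emptyset$, up to an event of vanishing probability. Given the shape of the tree and $|\partial|$, the remainder is an independent open system with $\ell'=\ell-1+|\partial|$ leads.

Mark the $\lceil q\ell'\rceil$ leads with the largest $A'_e$, breaking ties at random, and let $\tau>0$ be the smallest marked value. The marks on $\partial$ are asymptotically independent with probability $q$.

\emph{Step 1: lead 1 is typical.} Let $e\in\{2,\dots,\ell\}$, and let $S$ be the scattering matrix of the tree as seen from $\partial$. Then
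\[
r_{ee}-r'_{ee}=r'_{e\partial}\,S(1-r'_{\partial\partial}S)^{-1}r'_{\partial e}.
\]
By (\ref{exch}), the symmetry of $r'$ and the continuity principle, this is $A'_e\,O_P(1/\ell)$. So $A_e/A'_e\to1$ in probability. It follows that all but $(q+o_P(1))\ell$ of the original leads have $A_e<2\tau$. The original leads are exchangeable, so the probability that at most $j$ of them have $A_e\ge A_1$ is at most $j/\ell$. Therefore
\begin{equation}\label{rank}
\PP(A_1\ge2\tau)\le q+o(1).
\end{equation}

\emph{Step 2: lower bounds on $A_1$.} Assume $\partial\ne\emptyset$, and let $a$ be the vector of amplitudes sent into $\partial$. Conservation of flux gives $A_1\ge a^*\Delta a$, with $\Delta=1-r'^*_{\partial\partial}r'_{\partial\partial}\ge0$. By (\ref{exch}), $r'_{\partial\partial}$ is asymptotically diagonal and $\Delta_{ee}=A'_e(1+o_P(1))$. Let $\tilde a$ be the amplitudes computed with the diagonal part of $r'_{\partial\partial}$. Then $a-\tilde a=o_P(1)$. Put
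\[
A_*=\max_{e\in\partial}A'_e,\qquad B_*=\max_{e\in\partial}|\tilde a_e|^2A'_e .
\]

In a subsequential limit, each $\tilde a_e$ is a rational function of the COE matrices. It is not identically zero, as one sees by letting every module on the path to $e$ transmit perfectly along that path. The symmetric unitary matrices form a connected analytic manifold, so $\tilde a_e\ne0$ almost surely. Thus $\min_e|\tilde a_e|$ is bounded below in probability.

Changing the sign of the coordinate vector of the port of $e$ preserves the law of the module, and changes the sign of $\tilde a_e$ alone. For vectors $v_e$ and independent fair signs, $\|\sum\pm v_e\|\ge\max\|v_e\|$ holds with probability at least $1/2$; to see this, flip the sign of the longest vector. We apply this to the columns of $\Delta^{1/2}$, multiplied by the $\tilde a_e$. For any event $\mathcal E\subset\{\partial\ne\emptyset\}$ determined by the shape of the tree, the remainder and the $|\tilde a_e|$, we get
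\begin{equation}\label{half}
\PP(\mathcal E,\ A_1\ge B_*/2)\ge\tfrac12\PP(\mathcal E)-o(1).
\end{equation}
The same argument shows that, in a subsequential limit, $\tilde a^*(\Delta/A_*)\tilde a$ is not identically zero as a function of the COE matrices. It is then non-zero almost surely. Hence
\begin{equation}\label{ratio}
A_1/A_*\ \text{ is bounded below in probability.}
\end{equation}

\emph{Step 3: conclusion.} Consider the event that $\partial\ne\emptyset$, $\tau\le\sqrt\delta$ and $B_*<4\tau$. On it, $A_*\to0$ in probability, so in the limit the tree is closed. Also, every marked $e\in\partial$ has $|\tilde a_e|^2<4$. The intensities in a closed tree have a law that does not depend on the reflection coefficients. By (\ref{marks}), this event has probability at most $q+o(1)$.

By (\ref{half}) and (\ref{rank}), the event that $\partial\ne\emptyset$ and $B_*\ge4\tau$ has probability at most $2q+o(1)$. Thus
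\[
\PP(\partial\ne\emptyset,\ \tau\le\sqrt\delta)\le3q+o(1).
\]
By (\ref{marks}), the probability that $\partial$ is non-empty and has no marked link is at most $q+o(1)$. In the remaining case $A_*>\sqrt\delta$, and (\ref{ratio}) gives $A_1>\delta$ up to an event of vanishing probability. The probability in the proposition is therefore at most $4q+o(1)$, and $q$ was arbitrary.
\end{proof}

\subsection{Absence of Narrow Resonances}

From now on $I_\mu$ indicates that module $\mu$ is connected to a lead, and $G=G(z)$ is restricted to these modules. They consist of the giant component and $O_P(\ell)$ further modules, so $M^{-1}\sum_\mu I_\mu\to\theta$ in probability. Put $D_\mu=N^{-1}\Im\Tr\Pi_\mu G$.

\begin{proposition}\label{broad}
The variables $I_\mu D_\mu$ are uniformly integrable as $M\to\infty$. Moreover, $\eta\|G\|_{\rm HS}\to0$ and $\eta\,\Im\Tr G\to\pi\theta\rho$ in probability.
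\end{proposition}

\begin{proof}
Single out a module $0$, with matrix $W$ and set of links $\partial$. By Lemma \ref{dos}, events of small probability that do not depend on $W$ contribute little to the mean of $D_0$. We may therefore assume that the module carries no lead and that $d=|\partial|$ is fixed. We may also assume that one of its links goes to the giant component of the remainder. By (\ref{exch}) and Proposition \ref{absorb}, every subsequential limit $r$ of $r'_{\partial\partial}$ is diagonal and has an entry of modulus less than one.

\emph{Uniform integrability.} For such an $r$, let $\mathcal Z$ be the set of symmetric unitary $U$ with $\det(1-Ur)=0$. By COE invariance we may take the entries of $r$ of modulus one to equal $1$. A null vector of $1-Ur$ must vanish at all other entries. So $U\in\mathcal Z$ has the eigenvalue $1$, with a real eigenvector orthogonal to a fixed axis. Thus $\mathcal Z$ is a compact algebraic set of codimension at least two, and its $\varepsilon$-neighbourhood has COE measure $O(\varepsilon^2)$.

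By Lemma \ref{coe}, a subsequential limit of $\omega\mapsto U(z+\omega/N)$ is analytic near $[-L,L]$ and has the COE law at each real $\omega$. A union bound over a grid of mesh $\varepsilon$ shows that this curve almost surely avoids $\mathcal Z$. By (\ref{det}) and Lemma \ref{coe}(b), the eigenvalues of $N(W-z-P\Sigma P^t)$ therefore stay away from $[-L,L]$ in probability, where $\Sigma$ describes the surroundings. Since $L$ is arbitrary, the same is true of the eigenvalues $\omega_k$ of $N(W^\circ-z-P\Sigma P^t)$.

Now $D_0=\sum_k|\Im\omega_k|/|\omega_k+\gamma|^2$. If no $\omega_k$ lies within $\delta$ of $[-L,L]$, then $D_0\le C_{L,\delta}D^\circ$ for all $|\gamma|\le L$. In every case, the average of $D_0$ over $\gamma$ is at most $CD^\circ$, and $|\gamma|>L$ contributes at most $Ce^{-L}D^\circ$ to it. Since $D^\circ$ is bounded in $L^2$, uniform integrability follows.

\emph{The Hilbert--Schmidt norm.} Write $G_W=(W-z)^{-1}$, and now let $r=r'_{\partial\partial}$. A source $v$ inside the module produces
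\begin{equation}\label{source}
a=(1-Ur)^{-1}(1-U)P^tG_Wv,\qquad \varphi=\frac{(r-1)a}{m-\bar m}.
\end{equation}
The wave is $G_W(v+P\varphi)$ inside the module and $\sum_{e\in\partial}a_eu'_e$ outside. By (F1), $\|G_W\|_{\rm HS}^2=O_P(N^2)$ and $\|G_WP\|_{\rm HS}^2=O_P(N)$. By (\ref{ward}) and Lemma \ref{dos}, the sum of $\eta\|u'_e\|^2$ over all leads has bounded mean. By exchangeability each term is $O_P(1/\ell)$. Summing over an orthonormal basis of sources, we get
\[
\frac\eta N\|G\Pi_0\|_{\rm HS}^2=O_P(1/M)+O_P(1/\ell).
\]
By (\ref{ward}) the left side is at most $I_0D_0$, so it also tends to zero in mean. Averaging over the modules gives $\EE\,\eta^2\|G\|^2_{\rm HS}\to0$.

\emph{The trace.} Remove two modules, $0$ and $1$. By (\ref{exch}), the block of $r'$ between their links is $o_P(1)$. By (\ref{source}) and the continuity principle, $D_0=\tilde D_0+o_P(1)$, where $\tilde D_0$ is computed with the links of module $1$ left as leads. The same holds with the two modules interchanged.

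Given everything except $W^{(0)}$ and $W^{(1)}$, the variables $\tilde D_0$ and $\tilde D_1$ are independent. By Lemma \ref{dos}, their conditional means tend to $\pi\rho$. Put $\xi_\mu=I_\mu(\min(D_\mu,L)-\pi\rho)$. Uniform integrability, which applies to the $\tilde D_\mu$ as well, gives
\[
\lim_{L\to\infty}\limsup_{M\to\infty}|\EE\,\xi_0\xi_1|=0 .
\]
By Chebyshev's inequality and uniform integrability once more, $\eta\,\Im\Tr G=M^{-1}\sum_\mu I_\mu D_\mu\to\pi\theta\rho$.
\end{proof}

\subsection{GOE Statistics}

We now prove Theorem \ref{main}(ii).

\emph{Step 1: a module of high degree.} Let $n_\ell$ be the number of modules with exactly $\ell$ links. Conditioning module $0$ to have $\ell$ links changes the law of the unlabelled system by the density $n_\ell/\EE n_\ell$. For fixed $\ell$ this tends to one in $L^1$. We may therefore impose this condition with $\ell\to\infty$ sufficiently slowly.

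The other modules then form a system $\cS(M-1,\ell)$. With probability tending to one, the component of module $0$ is the giant component. Let $U$ be the scattering matrix of module $0$. By Lemma \ref{coe}, if $\ell$ grows slowly enough, there is a $\mathrm{COE}(\ell)$ matrix $U_*$, independent of $\cS(M-1,\ell)$, such that
\[
\sup_{|\zeta|\le\ell}\|U(E+\eta\zeta)-U_*\|\le\ell^{-3}
\]
with probability tending to one.

\emph{Step 2: the secular equation.} Let $\zeta$ range over a fixed complex disc. Since $\eta\|G(z)\|\to0$, the resolvent $G(E+\eta\zeta)$ exists there, and
\[
J(\zeta)=1+\eta\zeta\,G(E+\eta\zeta)=1+o_P(1)
\]
uniformly in operator norm. We apply (\ref{det}) with $\Sigma=V^t(H_n-\lambda)^{-1}V$, noting that $\det(H_n-\lambda)\det(1-m\Sigma)=\det G(\lambda)^{-1}$. The factor $\det(W-\lambda-mPP^t)$ has no zero in the disc, by Lemma \ref{coe}(b) and the slow growth of $\ell$. So the points of $\Xi$ in the disc are the zeros of $\det(1-Ur)$, with multiplicity.

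Write $r(E)=B^2$ with $B$ symmetric and unitary, and put $\Gamma=\sqrt{2\pi\rho\eta}\;G(E)VB^{-1}$. From (\ref{ward}) we get $\overline{G(E)}\,V\,r(E)=G(E)V$, so $\Gamma$ is real. The resolvent identity gives
\[
B^{-1}r(E+\eta\zeta)B^{-1}=1+i\zeta\,\Gamma^tJ(\zeta)\Gamma .
\]
Since $G(z)=J(i)G(E)$, Eq.~(\ref{ward}) and Proposition \ref{broad} yield
\begin{equation}\label{Gamma}
\|\Gamma\|\to0,\qquad \Tr\Gamma^t\Gamma\to2\pi\theta\rho\qquad\text{in probability.}
\end{equation}

The matrix $BU_*B=Oe^{i\beta}O^t$ is again COE, and it is independent of $\Gamma$. Put $\tilde U=BUB$. Since $(1-BU_*B)^{-1}=O_P(\ell)$, the matrix $1-\tilde U$ is invertible on the disc, and its inverse differs from $(1-BU_*B)^{-1}$ by $o_P(1)$. Dividing by $\det(1-\tilde U)$, the secular equation becomes
\begin{equation}\label{secular}
\det\big(1+\zeta J\cK\big)=0,\qquad
\cK=-i\Gamma(1-\tilde U)^{-1}\tilde U\Gamma^t=\frac12\sum_j\cot\frac{\beta_j}2\,(\Gamma o_j)(\Gamma o_j)^t+o_P(1).
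\end{equation}
Here the $o_j$ are the columns of $O$, and the error is in operator norm.

\emph{Step 3: the zeros.} Split the sum in (\ref{secular}) as $\cK_1+\cK_2$, according to whether $|\beta_j|\le L'/\ell$ or not. We first show that $\cK_2$ is small. Write $\cK_2=\frac12\Gamma O(\bar c+C_0)O^t\Gamma^t$, with $\bar c$ a scalar and $C_0$ diagonal and traceless.

Averaging over a global phase shows that $\ell^{-1}\sum_j\cot(\beta_j/2)$ is a standard Cauchy variable. Hence $\bar c=O_P(1)$ for fixed $L'$, and its contribution vanishes by (\ref{Gamma}). The eigenphases have uniform density, so $\EE\Tr C_0^2\le C\ell^2/L'$. In any fixed basis, each entry of $OC_0O^t$ thus has mean square at most $C/L'$. It follows that
\[
\EE\big[\|\Gamma OC_0O^t\Gamma^t\|_{\rm HS}^2\;\big|\;\Gamma\big]\le C(\Tr\Gamma^t\Gamma)^2/L' .
\]
So $\|\cK_2\|\to0$ in probability as $M\to\infty$ and then $L'\to\infty$.

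The sum $\cK_1$ has $O_P(1)$ terms. For these, $\ell\,o_j^t\Gamma^t\Gamma o_k\to2\pi\theta\rho\,\delta_{jk}$, because the conditional variance is at most $C\Tr(\Gamma^t\Gamma)^2\to0$. Hence the zeros of $\det(1+\zeta\cK_1)$ are
\[
\zeta=-\frac{\ell\beta_j}{2\pi\theta\rho}+o_P(1).
\]
As $\cK_1$ is real symmetric, $\|(1+\zeta\cK_1)^{-1}\|$ is bounded in terms of $|\zeta|$ and the distance from $\zeta$ to these zeros, independently of $L'$. We interpolate linearly between $\cK_1$ and $J\cK$ and apply the argument principle. This shows that the zeros of (\ref{secular}) match those of $\det(1+\zeta\cK_1)$ to any given accuracy, with probability close to one when $L'$ is large. By (F1), $\Xi$ converges to $\mathrm{Sine}_1$ of density $\theta\rho$.

\emph{Step 4: the eigenvectors.} By Lemma \ref{dos}, the eigenvectors with $|\zeta_j|\le L$ have total weight $O_P(\ell/M)$ on module $0$. Outside it, such an eigenvector is proportional to $J\Gamma Ba$ with $a=Ura$, and this is a null vector of $1+\zeta_jJ\cK$. The limiting zeros are simple. So, up to a phase and an error $o_P(1)$ in norm, the normalized eigenvector equals
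\[
\sqrt{\ell/(2\pi\theta\rho)}\;J(i)\,\Gamma o_j
\]
for the corresponding eigenphase $\beta_j$.

By (\ref{ward}), $\|\Pi_\mu J(i)\Gamma\|^2_{\rm HS}\le2I_\mu D_\mu/M$. Given the open system, the variable $\Theta_\mu=M\ell\,\|\Pi_\mu J(i)\Gamma o_j\|^2$ therefore has mean at most $2I_\mu D_\mu$ and second moment at most $CI_\mu D_\mu^2$. By Proposition \ref{broad}, the $\Theta_\mu$ are uniformly integrable. For every set of at most $\delta M$ modules and every $s$, the sum of $\Theta_\mu/M$ over the set is at most
\[
\delta s+M^{-1}\sum_\mu\Theta_\mu\mathbf 1_{\Theta_\mu>s}.
\]
Choosing $s$ large and then $\delta$ small completes the proof of Theorem \ref{main}(ii). \qed

\section{Results}

The links form a perturbation of rank $O_P(M)$ of a matrix of size $NM$. The limiting spectral density is therefore the semicircle for every $\kappa$, and it shows no trace of the transitions described here.

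\subsection{Links of Fixed Strength}

For $K=\pm1$ the links transmit perfectly and $\Lambda(E)=2\kappa/\pi$. All energies in $(-2,2)$ then change phase together, at
\[
\kappa_c=\pi/2 .
\]
In the range $1<\kappa<\pi/2$ the graph has a giant component, and yet its levels are Poissonian and its eigenvectors localized. Since $\agm(1,x)\ge1$ for $x\ge1$, this range is localized for every distribution of weights.

For constant $|K|\ne1$, the band centre is in the extended phase when $\kappa$ exceeds
\[
\kappa_c=\frac\pi2\,\agm\Big(1,\frac{|K|+1/|K|}2\Big).
\]
For $\kappa>\kappa_c$, let $x_\kappa>1$ solve $\agm(1,x_\kappa)=2\kappa/\pi$. The statistics are GOE for $|E|<E_c$ and Poissonian for $E_c<|E|<2$, where
\[
E_c^2=4-\frac{(K-1/K)^2}{x_\kappa^2-1}.
\]
The phase diagram is invariant under $K\mapsto1/K$, so very strong links separate the modules just as very weak ones do. For weak links, $\kappa_c\sim\pi^2/(8|K|\log(1/|K|))$. This has the logarithm familiar from Bethe lattices of large connectivity \cite{AAT,AL}.

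\subsection{Links of Random Strength}

Suppose that $\PP(|K|=1)=0$, as is the case for the Gaussian weights of \cite{EK}. Then $\Lambda(E)$ is continuous, strictly decreasing in $|E|$, and tends to zero at the band edges. It is also proportional to $\kappa$. If $\Lambda(0)<1$, every energy in $(-2,2)$ is in the Poisson phase. If $\Lambda(0)>1$, there is exactly one pair of mobility edges $\pm E_c$ in $(-2,2)$, given by $\Lambda(E_c)=1$. An interval of localized states survives next to each band edge, however large the fixed value of $\kappa$.

\section{Summary and Conclusions}

We have proved that a random graph of many large GOE modules, with a finite mean number of links per module, passes from Poisson to GOE statistics at a sharp threshold, and we have given the threshold in closed form. The result holds at every fixed non-critical energy inside the band, and needs no moment or smoothness condition on the non-zero link weights. The eigenvectors change at the same threshold, from a bounded number of modules to a positive fraction of them. There is thus no intermediate phase inside the band.

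Several cases remain open. We have not treated $\Lambda(E)=1$, energies $|E|\ge2$, or connectivities $\kappa$ that grow with $N$, which include the regime of finitely many links per node studied in \cite{EK}. For several types of modules, with different coupling strengths and connectivities, we expect $\Lambda$ to be replaced by the largest eigenvalue of a matrix built from the transmission probabilities between types, but we have not proved this. The Gaussian law of the modules was used in Sec.~2.2 and through the independent shift $\gamma$. It would be interesting to allow modules that are themselves random graphs.

\end{document}
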